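\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Nash equilibria for piecewise deterministic Markov games]
{Existence and non-existence of Nash equilibria for piecewise deterministic
Markov games with risk-sensitive finite-horizon cost criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

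\begin{abstract}
This paper studies $N$-person nonzero-sum games for piecewise deterministic
Markov decision processes with risk-sensitive finite-horizon costs on a Borel
state space. Each player has an individual risk parameter, rates and costs may
be unbounded, and no common dominating measure is assumed for the jumps. Under
a Lyapunov condition and compactness-continuity conditions, we prove that an
exact subgame-perfect equilibrium exists if the players observe a public
signal. No signal is needed if the jump rates are additive in the actions and
either the running costs are additive too, or there are two players and one
pays what the other receives. In the latter case additivity cannot be dropped:
whenever the two risk parameters do not sum to zero, some four-state game has no
Nash equilibrium in feedback strategies. Our equilibria depend on the history of
jumps and are universally measurable; for a given initial state they yield Borel
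Nash equilibria. The proof rests on a backward induction principle that needs
neither a last stage nor convexity. The same principle weakens the norm
continuity hypothesis of the Mertens--Parthasarathy theorem to setwise
continuity, for bounded discounted games on Borel spaces and universally
measurable strategies.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper is concerned with nonzero-sum piecewise deterministic Markov games
(PDMGs) under the risk-sensitive finite-horizon criterion. The state and action
spaces are Borel spaces, and the transition and cost rates may be unbounded.
Our aim is to establish exact Nash equilibria at the level of generality at
which saddle points are known for zero-sum games, and to show where this fails.

In a piecewise deterministic process the state follows a flow between random
jumps \cite{D}. In a PDMG the players control the intensity and the destination
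of these jumps. The zero-sum theory on Borel spaces is well developed. For pure
jump processes on a finite horizon see \cite{GZ} in the risk-neutral case and
\cite{ZGX} in the risk-sensitive case. Golui \cite{G} obtained the value and a
Markov saddle point for risk-sensitive PDMGs with unbounded rates.

The zero-sum formulation describes a risk-averse minimizer and a fictitious
opponent. Suppose instead that one person pays a random amount to another, and
that both dislike risk. Their certainty equivalents no longer add up to zero.
As noted in \cite[Remark 2.1(iii)]{G}, following Nowak \cite{N}, the solution
concept must then be the Nash equilibrium. Thus even a pure conflict between two
risk-averse players leads to a nonzero-sum game, whose equilibria are not
covered by \cite{G}.

The existence results that we know for nonzero-sum jump games of this type
concern finite or denumerable state spaces. For finite risk-neutral games of
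fixed duration, Levy \cite{L13} obtained Markov equilibria with public signals.
He later showed that without signals a Markov equilibrium can fail to exist when
the data depend irregularly on time \cite{L21}. Ghosh, Kumar and Pal \cite{GKP}
treated discounted risk-sensitive games on a denumerable space under the
additive structure of \cite{HPRV}; see also \cite{W} for a finite horizon.
On an uncountable space one has only weak compactness in the state variable.
This is not enough, because the incentives at a state depend nonlinearly on the
continuation cost at that very state.

In discrete time, uncountable state spaces are handled by the theorem of Mertens
and Parthasarathy \cite{MP}; see also \cite{MS,So}. It gives history-dependent
subgame-perfect equilibria if the transition law is continuous in the actions in
total variation norm, a hypothesis which its authors themselves call rather
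strong. A PDMG observed at its jumps is a discrete-time game whose actions are
relaxed controls. However, norm continuity fails for it in the simplest cases:
when a jump rate oscillates faster and faster, the law of the jump time converges
setwise but not in norm. Without norm continuity the sets of payoffs produced by
backward induction need not be closed, and the usual passage to infinitely many
stages breaks down. A finite horizon does not help, since the number of jumps is
unbounded.

We overcome this by a backward induction principle, Theorem \ref{thm 3.1}.
Apart from boundedness and measurability, it requires only that each one-stage
problem be solvable, and that its solutions be stable under \emph{almost
everywhere} convergence of the continuation costs. Under growth and continuity
conditions that follow from those of \cite{G} (Assumptions \ref{assm 3.1} and
\ref{assm 4.1}), we obtain the following.
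\begin{enumerate}
\item[(i)] Every PDMG has an exact subgame-perfect equilibrium with a public
signal. The signal is not used if the instantaneous games have convex sets of
equilibrium costs (Theorem \ref{thm 4.1}).
\item[(ii)] In particular no signal is needed when rates and running costs are
additive in the actions. Nor is it needed in the two-person conflict described
above, for any two risk parameters and any running payment, if the rates are
additive (Corollary \ref{cor 4.1}).
\item[(iii)] For every pair of risk parameters whose sum is not zero, there is
such a conflict, with four states, finite action sets and non-additive rates
continuous in time, that has no Nash equilibrium in feedback strategies
(Theorem \ref{thm 5.1}). So the risk parameters that cancel, as in \cite{G}, are
the only ones for which existence can hold without a signal or a further
hypothesis.
\end{enumerate}
The principle also shows that setwise continuity suffices for subgame-perfect
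equilibria in bounded discounted stochastic games with Borel states and compact
action sets (Theorem \ref{thm 4.2}). We are not aware of an earlier proof of this
fact. Weak continuity does not suffice, by the example in \cite{HRR}.

The equilibria that we construct remember the last jump and one vector in
$\R^N$; we do not claim that they are Markov. They are universally measurable.
If the equilibrium property is required only from a given initial state, or from
almost every initial state, they can be taken to be Borel.

Several ingredients are borrowed. Promised continuation payoffs come from
\cite{APS,MP}, and the convexified differential inclusion from \cite{L13}.
Random subsequences are a standard tool in arbitrage theory \cite{KS}, and one
step of our proof is the abstract Mittag-Leffler argument \cite[II, \S3.5]{B}.
The use of irregular data to destroy equilibria goes back to \cite{L21,LM}. The
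new step is to work with a minimal family of closed sets of finite solution
trees, in which every tree is a limit of trees that extend one stage further.

Section 2 describes the game. Section 3 contains the moment bounds and the
backward induction principle. The existence theorems are proved in Section 4,
and Section 5 gives the counterexample.

\section{The game model}

Fix a horizon $T>0$ and players $k=1,\dots,N$. The game is specified by
\begin{equation}
\mathbb{M}:=\bigl\{S,\ \phi,\ (A_k,A_k(t,x))_{k\le N},\ q(\cdot|t,x,a),\
(c_k,g_k,\lambda_k)_{k\le N}\bigr\},
\end{equation}
with the following components.
\begin{itemize}
\item The state space $S$ is a Borel space. The flow
$\phi:S\times[0,\infty)\to S$ is Borel, with $\phi(x,0)=x$ and
$\phi(\phi(x,s),t)=\phi(x,s+t)$.
\item The action space $A_k$ of player $k$ is a Borel space. The admissible sets
$A_k(t,x)\subset A_k$ are nonempty and have a Borel graph. We put
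$A(t,x):=\prod_kA_k(t,x)$.
\item For $a\in A(t,x)$, the jump rate $q(\cdot|t,x,a)$ is a finite nonnegative
measure on $S$, Borel in $(t,x,a)$, with total mass $q(t,x,a)$. It corresponds to
the off-diagonal part of the signed kernel in \cite{G}.
\item The running cost $c_k(t,x,a)$ and the terminal cost $g_k(x)$ of player $k$
are real Borel functions, and $\lambda_k\in[-1,1]$ is the risk parameter. The
bound on $\lambda_k$ is a normalization of the unit of cost.
\end{itemize}
When a probability measure is written in place of $a$, integration with respect
to it is understood.

Let $Z:=[0,T)\times S$. A \emph{history} is a sequence $h=(z_0,\dots,z_n)$ of
points $z_i=(t_i,x_i)\in Z$ with $t_0<\dots<t_n$. It lists the initial point and
the times and destinations of the jumps so far. Given $h$, we write
$x(t):=\phi(x_n,t-t_n)$ for $t\ge t_n$.

\begin{definition}
A \emph{feedback strategy} of player $k$ is a universally measurable stochastic
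kernel $\pi^k(da_k|h,t)$, $t_n\le t<T$, concentrated on $A_k(t,x(t))$. A
\emph{strategy with public signal} is such a kernel $\pi^k(da_k|h,t,\eta)$ with
an additional argument $\eta\in[0,1]$. A profile $\pi=(\pi^1,\dots,\pi^N)$
induces the joint action
\[
\pi(da|h,t):=\int_0^1\prod_{k=1}^N\pi^k(da_k|h,t,\eta)\,d\eta .
\]
\end{definition}

Borel feedback strategies are those used in \cite{G}. Averaging over $\eta$ is
the continuous-time form of public randomization \cite{L13}. Feedback strategies
are the strategies that ignore $\eta$.

A \emph{subgame} is a pair $(h,r)$ with $t_n\le r<T$: the history is $h$, and no
further jump has occurred by time $r$. Given a profile $\pi$, put
$\pi_t:=\pi(\cdot|h,t)$ and
\[
D(t):=\exp\Bigl(-\int_r^tq(s,x(s),\pi_s)\,ds\Bigr).
\]
With probability $D(T)$ there is no further jump. Otherwise the next jump has
time and destination $(t,y)$ distributed as $D(t)\,q(dy|t,x(t),\pi_t)\,dt$ on
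$(r,T)\times S$, and play continues in the subgame $((h,(t,y)),t)$. Under
Assumption \ref{assm 3.1} below this defines a state process $\xi_t$,
$r\le t\le T$, with finitely many jumps. We denote its expectation by
$E^\pi_{h,r}$ and continue to write $\pi_t$ for the joint action in force at time
$t$. Player $k$ pays
\[
C_k:=\int_r^Tc_k(t,\xi_t,\pi_t)\,dt+g_k(\xi_T)
\]
and minimizes
\begin{equation}\label{eq 2.2}
\mathscr{J}_k^\pi(h,r):=\frac1{\lambda_k}\ln E^\pi_{h,r}\bigl[e^{\lambda_kC_k}\bigr],
\end{equation}
which is read as $E^\pi_{h,r}[C_k]$ if $\lambda_k=0$.

\begin{definition}
A profile $\pi^*$ is a \emph{Nash equilibrium} of the subgame $(h,r)$ if
$\mathscr{J}_k^{\pi^*}(h,r)\le\mathscr{J}_k^{\pi}(h,r)$ for every $k$ and every
profile $\pi$ of the class considered that differs from $\pi^*$ only in the
strategy of player $k$. It is \emph{subgame perfect} if this holds for all
$(h,r)$. The game with \emph{initial state} $x$ is the subgame with $h=((0,x))$
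and $r=0$.
\end{definition}

\begin{remark}
We call the game \emph{strictly competitive} if $N=2$, $c_1=-c_2$ and $g_1=-g_2$.
If also $\lambda_1=-\lambda_2$, then $\mathscr{J}_1=-\mathscr{J}_2$; this is the
zero-sum game of \cite{G}. Two risk-averse opponents have $\lambda_1,\lambda_2>0$.
\end{remark}

\section{Preliminaries}

We begin with the condition that controls the unbounded rates and costs.

\begin{assumption}\label{assm 3.1}
There are $\rho\ge0$ and a Borel function $W:[0,T]\times S\to[2,\infty)$ with
$W(t,\phi(x,t-s))=W(s,x)$ for $s\le t$, such that for all $k$, $(t,x)$ and
$a\in A(t,x)$:
\begin{enumerate}
\item[(i)] $\int_S\bigl(W(t,y)-W(t,x)\bigr)q(dy|t,x,a)\le\rho W(t,x)$;
\item[(ii)] $q(t,x,a)$ is bounded on $\{W(t,x)\le n\}$, for each $n$;
\item[(iii)] $e^{2(T+1)|c_k(t,x,a)|}\le W(t,x)$ and $e^{2(T+1)|g_k(x)|}\le W(T,x)$.
\end{enumerate}
\end{assumption}

This holds with constant $W$ for bounded data. It also follows from Assumptions
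3.1 and 3.2 of \cite{G}, imposed on each player's costs: in the notation used
there, take $W(t,x)=2M_2V(\phi(x,T-t))$ and $\rho=\rho_1+b_1$. Note that $q$,
$c_k$ and $\int W\,dq$ are bounded along each flow line.

Put $\psi_k(y):=\int_0^ye^{\lambda_ks}ds$. Minimizing \eqref{eq 2.2} is the same
as minimizing $J^\pi_k(h,r):=E^\pi_{h,r}[\psi_k(C_k)]$. We have
\begin{equation}\label{eq 3.1}
\psi_k(y+y')=\psi_k(y)+e^{\lambda_ky}\psi_k(y'),\qquad 1+|\psi_k(y)|\le e^{|y|}.
\end{equation}

The following one-jump formula will replace the Feynman--Kac formula. In a
subgame $(h,r)$, let $F$ be absolutely continuous on $[r,T]$ and let
$\widetilde F(t,y)$ be integrable for $q(dy|t,x(t),\pi_t)dt$. Let
$Y:=\widetilde F(t,y)$ if the next jump is $(t,y)$, and $Y:=F(T)$ if there is
none. Integrating $(DF)'$ gives
\begin{equation}\label{eq 3.2}
E^\pi_{h,r}[Y]-F(r)=\int_r^TD(t)\Bigl\{F'(t)+
\int_S\bigl(\widetilde F(t,y)-F(t)\bigr)q(dy|t,x(t),\pi_t)\Bigr\}dt .
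\end{equation}

Define
\[
B(t,x):=e^{\rho(T-t)/2}\,W(t,x)^{\alpha(t)},\qquad
\alpha(t):=\frac{T+1-t}{2(T+1)} .
\]
Then $B>1$, $B^2\le e^{\rho T}W$ and $B(T,x)\ge e^{|g_k(x)|}$. Let $\tau_0:=r$, and
let $\tau_j$ be the time of the $j$th jump after $r$, or $T$ if there is no such
jump.

\begin{lemma}\label{lemm 3.1}
Suppose Assumption \ref{assm 3.1} holds.
\begin{enumerate}
\item[(a)] Along every flow line $x(t)$, for $p\in\{1,2\}$, all $k$ and all
$a\in A(t,x(t))$,
\begin{multline*}
\frac{d}{dt}B^p(t,x(t))+p\,|c_k(t,x(t),a)|\,B^p(t,x(t))\\
+\int_S\bigl(B^p(t,y)-B^p(t,x(t))\bigr)q(dy|t,x(t),a)\le0 .
\end{multline*}
\item[(b)] For every profile and subgame, almost surely $\tau_j=T$ for large $j$.
\item[(c)] The variables
$M_j:=\exp\bigl(\int_r^{\tau_j}|c_k(t,\xi_t,\pi_t)|dt\bigr)B(\tau_j,\xi_{\tau_j})$
satisfy $E^\pi_{h,r}[M_j^2]\le B^2(r,x(r))$. In particular $J^\pi_k(h,r)$ is finite.
\end{enumerate}
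\end{lemma}

\begin{proof}
(a) By (iii), $\frac d{dt}\ln B(t,x(t))=-\frac\rho2-\frac{\ln W}{2(T+1)}
\le-\frac\rho2-|c_k|$. Since $p\alpha(t)\le1$, the function
$s\mapsto s^{p\alpha(t)}$ is concave. By (i), the integral is therefore at most
$p\alpha(t)\rho B^p\le\frac{p\rho}2B^p$.

(b) By \eqref{eq 3.2} and (i), $e^{-\rho\tau_j}W(\tau_j,\xi_{\tau_j})$ is a
nonnegative supermartingale, so it is almost surely bounded. By (ii), when
$W(\tau_j,\xi_{\tau_j})\le n$ the conditional probability of $\tau_{j+1}=T$ is at
least a positive constant depending only on $n$. The conditional Borel--Cantelli
lemma gives the claim.

(c) By \eqref{eq 3.2} and (a) with $p=2$, $M_j^2$ is a supermartingale. Finally
$|\psi_k(C_k)|\le\lim_jM_j$, and Fatou's lemma applies.
\end{proof}

We use three standard facts about subsets of a product $Y\times Y'$ of Borel
spaces.
\begin{enumerate}
\item[(M1)] An analytic set has a universally measurable selection defined on its
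projection to $Y$ \cite[Proposition 7.49]{BS}.
\item[(M2)] If $L$ is analytic and $m(dy'|y)$ is a Borel stochastic kernel, then
$\{y:m(L_y|y)=1\}$ is analytic \cite[Proposition 7.48]{BS}.
\item[(M3)] A Borel set with compact sections has a Borel projection to $Y$, and
there is a sequence of Borel selections whose values are dense in each nonempty
section \cite[Theorems 28.8 and 12.13]{K}.
\end{enumerate}
Universally measurable maps are closed under composition, and for a given
probability measure each agrees almost everywhere with a Borel map
\cite[\S7.7]{BS}.

We now state the backward induction principle. For the rest of this section $Z$
is any Borel space and $\kappa(dz'|z)$ is a Borel stochastic kernel on $Z$. Let
$K(z)\subset\R^N$ be a product of nondegenerate compact intervals whose endpoints
are Borel in $z$. Let $\cV$ be the set of Borel maps $v:Z\to\R^N$ with
$v(z)\in K(z)$ for all $z$. A \emph{Borel family} in $\cV$ is a family
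$(v_\theta)$, indexed by a Borel space, with $v_\theta(z)$ jointly Borel.

Suppose that sets $\Gamma(z,v)\subset K(z)$ are given for $z\in Z$ and $v\in\cV$.
In the applications, $\Gamma(z,v)$ is the set of equilibrium costs of one stage
played from $z$ with continuation costs $v$. We require:
\begin{enumerate}
\item[(G1)] $\Gamma(z,v)\ne\emptyset$.
\item[(G2)] If $v^j\to v$ $\kappa(\cdot|z)$-almost everywhere,
$w^j\in\Gamma(z,v^j)$ and $w^j\to w$, then $w\in\Gamma(z,v)$.
\item[(G3)] For every Borel family, $\{(\theta,z,w):w\in\Gamma(z,v_\theta)\}$ is
analytic.
\end{enumerate}
By (G2), $\Gamma(z,v)$ depends only on the $\kappa(\cdot|z)$-equivalence class of
$v$.

\begin{thm}\label{thm 3.1}
Suppose {\rm(G1)--(G3)} hold. Then there are a Borel family
$(v_\beta)_{\beta\in\NN^\NN}$ in $\cV$ and universally measurable maps
$h\mapsto w(h)\in\R^N$ and $h\mapsto\beta(h)\in\NN^\NN$ on
$\bigcup_{n\ge0}Z^{n+1}$ such that, for every $h$ with last entry $z$,
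\begin{equation}\label{eq 3.3}
w(h)\in\Gamma(z,v_{\beta(h)}),\qquad
w(h,z')=v_{\beta(h)}(z')\quad\text{for $\kappa(\cdot|z)$-almost all }z'.
\end{equation}
Moreover $\beta(h)$ is a function of $(z,w(h))$, and $w(h,z')$ is a function of
$(z,w(h),z')$.
\end{thm}

\begin{proof}
After an affine change of coordinates depending on $z$, we may assume that
$K(z)=K:=[0,1]^N$. Let $P_{z_0}$ be the law of the Markov chain
$(z_1,z_2,\dots)$ with kernel $\kappa$ started at $z_0$. A \emph{plan from $z_0$}
consists of a point $f_0\in K$ and Borel maps $f_n:Z^n\to K$, $n\ge1$, such that
\begin{equation}\label{eq 3.4}
f_n(z_1,\dots,z_n)\in\Gamma\bigl(z_n,f_{n+1}(z_1,\dots,z_n,\cdot)\bigr)
\qquad P_{z_0}\text{-a.s.}
\end{equation}
for every $n\ge0$. In Steps 1--4 we fix $z_0$ and show that a plan exists.

\emph{Step 1: the one-stage relations.} Let
$\mathscr F_n:=\sigma(z_1,\dots,z_n)$, with $\mathscr F_0$ trivial. Let $X_n$ be
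the set of $P_{z_0}$-classes of $\mathscr F_n$-measurable $K$-valued maps. With
the $L^1$ metric it is complete and separable. Let $R_n\subset X_n\times X_{n+1}$
be the set of pairs satisfying \eqref{eq 3.4}. By Fubini's theorem and (G2),
$R_n$ is well defined. It is closed for the same reason, since an
$L^1$-convergent sequence has an almost surely convergent subsequence. By (G1),
(G3) and (M1),
\begin{equation}\label{eq 3.5}
\text{for every $f'\in X_{n+1}$ there is $f\in X_n$ with $(f,f')\in R_n$.}
\end{equation}

Given random elements $y^1,y^2,\dots$ and a random index $J$, write
$y^J:=\sum_jI_{\{J=j\}}y^j$. Call a subset of $X_n\times\dots\times X_m$
\emph{$n$-stable} if it contains $y^J$ whenever it contains all the $y^j$ and $J$
is $\mathscr F_n$-measurable. The set $R_n$ is $n$-stable, because such a $J$ does
not depend on $z_{n+1}$. Stability is preserved by intersections and by deleting
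the last coordinate. It is also preserved by closures, since
$\|y^J-\tilde y^J\|_1\le\sum_j\|y^j-\tilde y^j\|_1$.

The spaces $X_n$ are in general not compact. We use the following substitute
\cite{KS}.
\begin{enumerate}
\item[($*$)] For $f^1,f^2,\dots\in X_n$ there are $\mathscr F_n$-measurable indices
$J_1<J_2<\cdots$ such that $f^{J_i}$ converges almost surely, and hence in $X_n$.
\end{enumerate}
For one coordinate, let $J_i$ be the first $j>J_{i-1}$ for which $f^j$ is within
$1/i$ of $\limsup_lf^l$. Then repeat the extraction for the other coordinates.

\emph{Step 2: a minimal system.} For $0\le n\le m$ let
\[
R_{n,m}:=\{(f_n,\dots,f_m)\in X_n\times\dots\times X_m:\
(f_i,f_{i+1})\in R_i\text{ for }n\le i<m\}.
\]
A \emph{system} is a family $Q=(Q_{n,m})_{0\le n\le m}$ with the following
properties.
\begin{enumerate}
\item[(S1)] $Q_{n,m}$ is a closed $n$-stable subset of $R_{n,m}$.
\item[(S2)] Deleting the last coordinate maps $Q_{n,m+1}$ into $Q_{n,m}$.
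\item[(S3)] For every $y\in Q_{n+1,m}$ there is $f\in X_n$ with $(f,y)\in Q_{n,m}$.
\end{enumerate}
Here $Q_{m+1,m}$ consists of the empty tuple, so (S3) for $n=m$ says that
$Q_{m,m}\ne\emptyset$. By downward induction on $n$, all sets of a system are
nonempty. By Step 1, $(R_{n,m})$ is a system.

Order the systems by inclusion in each component. We claim that the intersection
of a nonempty chain of systems is a system. Only countably many separable metric
spaces are involved. By the Lindel\"of property, the intersection therefore equals
that of a decreasing sequence $Q^1\supset Q^2\supset\cdots$ from the chain.
Properties (S1) and (S2) are clear. For (S3), let $y\in\bigcap_jQ^j_{n+1,m}$, and
choose $f^j$ with $(f^j,y)\in Q^j_{n,m}$. By ($*$), $f^{J_i}\to f$ for suitable
$J_i$ and $f$. Since $J_i\ge i$, and $(f^j,y)\in Q^i_{n,m}$ for all $j\ge i$,
stability gives $(f^{J_i},y)\in Q^i_{n,m}$. These sets are closed and decreasing,
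so $(f,y)$ lies in all of them. This proves the claim. By Zorn's lemma there is a
minimal system $Q$.

\emph{Step 3: minimality implies density.} Let $Q'_{n,m}$ be the closure of the
image of $Q_{n,m+1}$ under deletion of the last coordinate. By (S1) and (S2),
$Q'_{n,m}\subset Q_{n,m}$. We check that $Q'$ is a system. Property (S1) follows
from Step 1. Property (S2) holds because $Q'_{n,m+1}\subset Q_{n,m+1}$. Property
(S3) for $n=m$ holds because $Q_{m,m+1}\neq\emptyset$.

Now let $n<m$ and $y\in Q'_{n+1,m}$. There are $(y^j,e^j)\in Q_{n+1,m+1}$, with
$e^j\in X_{m+1}$, such that $y^j\to y$ almost surely. By (S3) for $Q$, choose $f^j$
with $(f^j,y^j,e^j)\in Q_{n,m+1}$. Take $J_i$ as in ($*$), with $f^{J_i}\to f$.
By stability,
\[
(f^{J_i},y^{J_i},e^{J_i})\in Q_{n,m+1}.
\]
Since $J_i\to\infty$, we still have $y^{J_i}\to y$ almost surely, and hence in
$L^1$. Therefore $(f,y)\in Q'_{n,m}$. No convergence of $e^{J_i}$ is needed.

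Thus $Q'$ is a system, and $Q'=Q$ by minimality. In particular the image of
$Q_{0,m+1}$ is dense in $Q_{0,m}$ for every $m$.

\emph{Step 4: a plan.} Choose $y^0\in Q_{0,0}$. Given $y^m\in Q_{0,m}$, use Step 3
to choose $y^{m+1}\in Q_{0,m+1}$ with $\|y^{m+1}_n-y^m_n\|_1\le2^{-m}$ for
$0\le n\le m$. For each $n$, the sequence $(y^m_n)_{m\ge n}$ converges in $X_n$ to
some $f_n$. Since $R_n$ is closed, $(f_n,f_{n+1})\in R_n$ for all $n$. Borel
representatives of the $f_n$ form a plan from $z_0$.

\emph{Step 5: all histories at once.} We first code Borel maps from a Borel space
$Y$ to $K$. Enumerate as $d_1,d_2,\dots$ the simple $K$-valued maps with rational
values that are measurable for a fixed countable generating algebra. For
$\beta\in\NN^\NN$ put $v^Y_\beta:=\limsup_id_{\beta(i)}$, coordinatewise. This is
jointly Borel. For every probability measure on $Y$, every Borel map $Y\to K$
equals some $v^Y_\beta$ almost everywhere. Put $v_\beta:=v_\beta^Z$.

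Let $E$ be the set of $(z,w)$ such that some plan from $z$ has $f_0=w$. By Step 4,
$E$ projects onto $Z$. In its definition we may take $f_n=v^{Z^n}_{\beta_n}$ for
$n\ge1$. By (G3) and (M2), the set of $(z,w,\beta_1,\beta_2,\dots)$ for which
\eqref{eq 3.4} holds for all $n$ is analytic. Hence $E$ is analytic.

If $(f_n)$ is a plan from $z$, then by Fubini's theorem
$(f_{n+1}(z',\cdot))_{n\ge0}$ is a plan from $z'$ for $\kappa(\cdot|z)$-almost all
$z'$. So for each $(z,w)\in E$ there is $\beta$ with
\[
w\in\Gamma(z,v_\beta),\qquad
\kappa\bigl(\{z':(z',v_\beta(z'))\in E\}\,\big|\,z\bigr)=1 .
\]
These conditions are analytic in $(z,w,\beta)$. By (M1) there is a universally
measurable choice $\beta=b(z,w)$ on $E$, and a universally measurable $w^0$ with
$(z,w^0(z))\in E$ for all $z$. Put $w(z_0):=w^0(z_0)$. For $h$ with last entry $z$
define recursively $\beta(h):=b(z,w(h))$ and
\[
w(h,z'):=\begin{cases}
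v_{\beta(h)}(z')&\text{if }(z',v_{\beta(h)}(z'))\in E,\\
w^0(z')&\text{otherwise.}\end{cases}
\]
Then $(z,w(h))\in E$ for every $h$, and \eqref{eq 3.3} holds.
\end{proof}

\section{The existence of Nash equilibria}

We return to the game, with $Z=[0,T)\times S$. In addition to Assumption
\ref{assm 3.1} we need the following part of \cite[Assumption 4.1]{G}.

\begin{assumption}\label{assm 4.1}
For all $k$ and $(t,x)$, the set $A_k(t,x)$ is compact. The functions
$c_k(t,x,\cdot)$ and $q(L|t,x,\cdot)$ are continuous on $A(t,x)$, for every Borel
set $L\subset S$.
\end{assumption}

Define the boxes
\[
K(t,x):=\{w\in\R^N:\ |w_k|\le B(t,x)-1\text{ and }1+\lambda_kw_k\ge0
\text{ for all }k\},
\]
and let $\cV$ be as in Section 3. For $(t,x)\in Z$, $v\in\cV$ and $u\in\R^N$, the
\emph{instantaneous game} has action sets $A_k(t,x)$ and costs
\begin{equation}\label{eq 4.1}
G_k(t,x,v,u,a):=c_k(t,x,a)(1+\lambda_ku_k)+
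\int_S\bigl(v_k(t,y)-u_k\bigr)q(dy|t,x,a).
\end{equation}
Let $\cN(t,x,v,u)\subset\R^N$ be the set of cost vectors of its mixed Nash
equilibria.

\begin{lemma}\label{lemm 4.1}
Suppose Assumptions \ref{assm 3.1} and \ref{assm 4.1} hold.
\begin{enumerate}
\item[(a)] There is a Borel stochastic kernel $\nu(dy|t,x)$ with
$q(\cdot|t,x,a)\ll\nu(\cdot|t,x)$ for all $a\in A(t,x)$.
\item[(b)] The costs \eqref{eq 4.1} are continuous in $a$, and $\cN(t,x,v,u)$ is
nonempty and compact. If $u^j\to u$ and $v^j(t,\cdot)\to v(t,\cdot)$
$\nu(\cdot|t,x)$-almost everywhere, then every neighbourhood of $\cN(t,x,v,u)$
contains $\cN(t,x,v^j,u^j)$ for large $j$.
\item[(c)] Let $(v_\theta)$ be a Borel family and write $\cN=\cN(t,x,v_\theta,u)$.
The set of $(\theta,t,x,u,p)$ with $p\in\conv\cN$ is Borel. There are mixed actions
$\sigma^k(\theta,t,x,u,p,\eta)$ on $A_k(t,x)$, Borel in all arguments, with the
following properties. If $p\in\conv\cN$, they form an equilibrium of the
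instantaneous game for each $\eta\in[0,1]$, and the average over $\eta$ of its cost
vector is $p$. They do not depend on $\eta$ unless $p\in(\conv\cN)\setminus\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (M3) there are Borel selections $a^j(t,x)$ dense in $A(t,x)$. Normalize the
finite measure $\delta_x+\sum_j2^{-j}q(\cdot|t,x,a^j(t,x))$ to obtain $\nu$. If
$\nu(L|t,x)=0$, then the continuous function $q(L|t,x,\cdot)$ vanishes on a dense
set, and hence everywhere.

(b) Fix $(t,x)$. For bounded Borel $f$, the integral $\int f(y)q(dy|t,x,a)$ is
continuous in $a$, by uniform approximation with simple functions. Since
$\int B^2(t,y)q(dy|t,x,a)$ is bounded in $a$, truncation extends this to all Borel
$f$ with $|f|\le2B(t,\cdot)$. So $G_k$ is continuous in $a$, and $\cN$ is nonempty
by Glicksberg's theorem \cite{Gl}.

Put $f_j:=\sup_{i\ge j}|v^i_k(t,\cdot)-v_k(t,\cdot)|$. By (a) and dominated
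convergence, the continuous functions $a\mapsto\int f_j\,dq$ decrease to zero. By
Dini's theorem they do so uniformly. Hence the costs of the $j$th game converge
uniformly to those of the limit game. Mixed profiles form a compact set, and
under uniform convergence limits of equilibria are equilibria, with convergent
costs. This gives the remaining claims.

(c) By continuity, the equilibrium inequalities need only be tested against the
countably many selections of $A_k(t,x)$ given by (M3). So the set of
$(\theta,t,x,u,\mu)$ such that the mixed profile $\mu$ is an equilibrium is Borel,
with compact sections in $\mu$. By Carath\'eodory's theorem, $p\in\conv\cN$ if and
only if there are equilibria $\mu_0,\dots,\mu_N$ and convex weights
$\ell_0,\dots,\ell_N$ with $p=\sum_i\ell_iG(t,x,v_\theta,u,\mu_i)$. These tuples
again form a Borel set with compact sections. By (M3) its projection is Borel and
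has a Borel selection. Split $[0,1]$ into consecutive intervals of lengths
$\ell_i$ and play $\mu_i$ on the $i$th one. On the set where $p\in\cN$, which is
Borel by the same argument, select a single equilibrium instead. Where
$p\notin\conv\cN$, use a fixed Borel selection of $A(t,x)$.
\end{proof}

Let $z=(s,x)\in Z$, $x(t):=\phi(x,t-s)$ and $v\in\cV$. Along this flow line the
Shapley equation is replaced by the following problem for an absolutely
continuous $u:[s,T]\to\R^N$:
\begin{equation}\label{eq 4.2}
-u'(t)\in\conv\cN(t,x(t),v,u(t))\ \text{ a.e.},\qquad
u_k(T)=\psi_k\bigl(g_k(x(T))\bigr)\ \text{ for all }k.
\end{equation}
Put
\begin{gather*}
\Gamma(z,v):=\{u(s):u\text{ solves \eqref{eq 4.2}}\},\\
\kappa(dt,dy|z):=\frac{I_{(s,T)}(t)}{T-s}\,\nu(dy|t,x(t))\,dt .
\end{gather*}

\begin{proposition}\label{prop 4.1}
Suppose Assumptions \ref{assm 3.1} and \ref{assm 4.1} hold. Every solution of
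\eqref{eq 4.2} satisfies $1+|u_k(t)|\le B(t,x(t))$ and $1+\lambda_ku_k(t)>0$ on
$[s,T]$. In particular $\Gamma(z,v)\subset K(z)$. Moreover {\rm(G1)--(G3)} hold.
\end{proposition}

\begin{proof}
Along the flow line, $|G_k|\le C(1+|u|)$ with $C$ independent of $t$, $v$ and $a$.
By Lemma \ref{lemm 4.1}, the right side of \eqref{eq 4.2} has nonempty compact
convex values, is measurable in $t$ and is upper semicontinuous in $u$. A
differential inclusion in $\R^N$ with these properties and linear growth has a
solution on the whole interval \cite[\S5]{De}. This proves (G1).

Let $u$ be a solution. By Lemma \ref{lemm 4.1}(c),
$-u_k'(t)=G_k(t,x(t),v,u(t),m_t)$ almost everywhere, for a measurable family of
probabilities $m_t$ on $A(t,x(t))$. Write $c_k$ and $q$ for the cost and rate under
$m_t$. Since $|\lambda_k|\le1$ and $|v_k|\le B-1$, almost everywhere
\[
-|u_k|'\le|c_k|(1+|u_k|)+\int_S\bigl(B(t,y)-1-|u_k|\bigr)q(dy).
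\]
By Lemma \ref{lemm 3.1}(a) with $p=1$, the function $\Delta:=1+|u_k|-B(t,x(t))$
then satisfies $-\Delta'\le(|c_k|-q)\Delta$. Also $\Delta(T)\le0$ by
\eqref{eq 3.1}. Hence $\Delta\le0$. Since $1+\lambda_kv_k\ge0$, the function
$U:=1+\lambda_ku_k$ satisfies $-U'\ge(\lambda_kc_k-q)U$, and
$U(T)=e^{\lambda_kg_k(x(T))}>0$. Hence $U>0$. In particular, for fixed $z$ all
solutions are uniformly bounded and uniformly Lipschitz, whatever $v$ is.

For (G2), let $v^j\to v$ $\kappa(\cdot|z)$-almost everywhere, and let $u^j$ solve
\eqref{eq 4.2} for $v^j$ with $u^j(s)\to w$. Along a subsequence, $u^j\to u$
uniformly and $(u^j)'\to u'$ weakly in $L^2$. By Mazur's lemma, suitable convex
combinations of the tails of $((u^j)')$ converge to $u'$ almost everywhere. For
almost every $t$ we have $v^j(t,\cdot)\to v(t,\cdot)$ $\nu(\cdot|t,x(t))$-almost
everywhere. For such $t$ and any $\varepsilon>0$, Lemma \ref{lemm 4.1}(b) puts
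$-(u^j)'(t)$, for large $j$, in the closed $\varepsilon$-neighbourhood of
$\conv\cN(t,x(t),v,u(t))$. This neighbourhood is convex, so it contains $-u'(t)$.
Thus $u$ solves \eqref{eq 4.2} for $v$, and $u(s)=w$.

For (G3), extend solutions by constants to elements of $C([0,T];\R^N)$. The
Lipschitz functions form a Borel subset of this space. Define $u'(t)$ as
$\lim_nn(u(t+1/n)-u(t))$ where this limit exists, and as $0$ elsewhere. This is
jointly Borel in $(u,t)$, and we use this version from now on. By Lemma
\ref{lemm 4.1}(c) and Fubini's theorem,
\begin{equation}\label{eq 4.3}
\{(\theta,z,u):u\text{ is Lipschitz and solves \eqref{eq 4.2} for $z$ and }v_\theta\}
\end{equation}
is Borel. The set in (G3) is its image under
$(\theta,z,u)\mapsto(\theta,z,u(s))$, so it is analytic.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm 4.1}
Suppose Assumptions \ref{assm 3.1} and \ref{assm 4.1} hold.
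\begin{enumerate}
\item[(a)] There is a subgame-perfect equilibrium $\pi^*$ in strategies with public
signal. It depends on the history $h$ only through the last entry of $h$ and a
vector $w(h)\in\R^N$, which is updated at each jump.
\item[(b)] Suppose also that $\cN(t,x,v,u)$ is convex whenever $(t,x)\in Z$,
$v\in\cV$ and $1+\lambda_ku_k>0$ for all $k$. Then $\pi^*$ ignores the signal. So it
is a subgame-perfect equilibrium in feedback strategies.
\item[(c)] For every probability measure $\gamma$ on $S$ there is a Borel profile
with public signal that is a Nash equilibrium for $\gamma$-almost every initial
state. Under the hypothesis of {\rm(b)} it can be chosen in feedback strategies.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Proposition \ref{prop 4.1}, Theorem \ref{thm 3.1} provides $v_\beta$, $w(h)$
and $\beta(h)$. Apply (M1) to the Borel set \eqref{eq 4.3}, with the initial value
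prescribed. For each history $h$ with last entry $(t_n,x_n)$ we obtain a solution
$u^h$ of \eqref{eq 4.2} for $z=(t_n,x_n)$ and $v=v_{\beta(h)}$, with $u^h(t_n)=w(h)$.
It is a universally measurable function of $(t_n,x_n,w(h))$. Define
\begin{equation}\label{eq 4.4}
\pi^{*k}(\cdot|h,t,\eta):=\sigma^k\bigl(\beta(h),t,x(t),u^h(t),-(u^h)'(t),\eta\bigr).
\end{equation}

Let $\pi$ differ from $\pi^*$ at most in the strategy of player $k$. For almost every
$t$ and every $\eta$, the other players use their parts of an equilibrium of the
instantaneous game. Averaging over $\eta$ gives, for every $h$,
\begin{equation}\label{eq 4.5}
(u^h_k)'(t)+G_k\bigl(t,x(t),v_{\beta(h)},u^h(t),\pi(\cdot|h,t)\bigr)\ge0
\quad\text{a.e.},
\end{equation}
with equality if $\pi=\pi^*$. The measure $q(dy|t,x(t),\pi_t)dt$ is absolutely
continuous with respect to $\kappa(\cdot|t_n,x_n)$, whatever $\pi$ is. By
\eqref{eq 3.3} we may therefore replace $v_{\beta(h)}$ by $w(h,\cdot)$ in
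\eqref{eq 4.5}.

Fix a subgame $(h,r)$. Let $I(t):=\int_r^tc_k(s,\xi_s,\pi_s)ds$, and let $h_j$ be the
history at time $\tau_j$. Put $Y_0:=u^h_k(r)$ and, for $j\ge1$,
\[
Y_j:=\begin{cases}
\psi_k(I(\tau_j))+e^{\lambda_kI(\tau_j)}w_k(h_j)&\text{if }\tau_j<T,\\
\psi_k(C_k)&\text{if }\tau_j=T.\end{cases}
\]
By \eqref{eq 3.1} and the definition of the boxes, $|Y_j|\le M_j$. On
$\{\tau_j<T\}$, apply \eqref{eq 3.2} in the subgame $(h_j,\tau_j)$ with
\begin{align*}
F(t)&=\psi_k(I(t))+e^{\lambda_kI(t)}u_k^{h_j}(t),\\
\widetilde F(t,y)&=\psi_k(I(t))+e^{\lambda_kI(t)}w_k(h_j,(t,y)),
\end{align*}
where $I$ is continued along the flow. Then $F(\tau_j)=Y_j$. By \eqref{eq 3.1} and the
terminal condition, the variable $Y$ in \eqref{eq 3.2} is $Y_{j+1}$. The expression
in braces there equals $e^{\lambda_kI(t)}$ times the left side of \eqref{eq 4.5} at
$h_j$. So $(Y_j)$ is a submartingale, and a martingale if $\pi=\pi^*$. By Lemma
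\ref{lemm 3.1} it is bounded in $L^2$ and converges almost surely to $\psi_k(C_k)$.
Hence
\[
J_k^\pi(h,r)\ge u_k^h(r)=J_k^{\pi^*}(h,r).
\]

(b) By Proposition \ref{prop 4.1}, $1+\lambda_ku^h_k(t)>0$ for all $k$, $h$ and $t$. So
$\conv\cN=\cN$ at every argument occurring in \eqref{eq 4.4}. By Lemma
\ref{lemm 4.1}(c), $\pi^*$ does not depend on $\eta$.

(c) Start the chain with kernel $\kappa$ at $(0,x)$, where $x$ has law $\gamma$.
Choose a Borel map that agrees with $h\mapsto(\beta(h),u^h)$ outside a Borel set of
histories which this chain almost surely avoids. Use it in \eqref{eq 4.4}, with
$\eta$ fixed at $0$ in case (b). For $\gamma$-almost every $x$, the chain from $(0,x)$
avoids the exceptional set almost surely. By the absolute continuity noted above,
so does the game with initial state $x$, under every profile. The modification
therefore changes neither the equilibrium costs nor the cost of any deviation.
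\end{proof}

Call a function on $A(t,x)$ \emph{additive} if it is a sum of $N$ functions, each
depending on one player's action. The rates are \emph{additive} if
$q(L|t,x,\cdot)$ is additive for all $L$ and $(t,x)$. This is so when each player
controls a separate source of jumps, such as arrivals or services in a queue. It is
also so when at each $(t,x)$ only one player affects the jumps.

\begin{corollary}\label{cor 4.1}
Suppose Assumptions \ref{assm 3.1} and \ref{assm 4.1} hold and the rates are
additive. Suppose that either
\begin{enumerate}
\item[(i)] every $c_k(t,x,\cdot)$ is additive, or
\item[(ii)] $N=2$ and $(c_1+c_2)(t,x,\cdot)$ is additive, as it is in every strictly
competitive game.
\end{enumerate}
Then, for all risk parameters, there is a subgame-perfect equilibrium in feedback
strategies. For each initial state there is a Nash equilibrium in Borel feedback
strategies.
\end{corollary}

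\begin{proof}
We check the hypothesis of Theorem \ref{thm 4.1}(b). Additivity is preserved by
linear combinations and pointwise limits, so the integral in \eqref{eq 4.1} is
additive.

In case (i) every $G_k$ is additive. Each player's set of best replies is then convex
and independent of the others' actions, and the cost vector is affine on the product
of these sets. So $\cN$ is convex.

In case (ii) put $U_k:=1+\lambda_ku_k>0$. The function $G_1/U_1+G_2/U_2$ is additive
and continuous, so it equals $f_1(a_2)+f_2(a_1)$ with $f_1,f_2$ continuous. With
$H:=G_1/U_1-f_1(a_2)$ we have
\[
G_1=U_1\bigl(H+f_1(a_2)\bigr),\qquad G_2=U_2\bigl(-H+f_2(a_1)\bigr).
\]
Thus the instantaneous game is strategically zero-sum in the sense of \cite{MV}: its
equilibria are the mixed saddle points of $H$. They form a convex set on which $H$ is
constant. The cost vector is affine on this set, so $\cN$ is convex.
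\end{proof}

Theorem \ref{thm 3.1} also applies directly in discrete time. Consider an $N$-person
stochastic game with Borel state space $S$ and nonempty compact action sets
$A_k(x)$, which lie in Borel spaces and have Borel graphs. Let the stage costs
$c_k(x,a)$ be bounded and Borel, let $p(dy|x,a)$ be a Borel stochastic kernel, and
let $\delta_k\in[0,1)$. Player $k$ minimizes the expectation of
$(1-\delta_k)\sum_{n\ge0}\delta_k^nc_k(x_n,a_n)$. Past states and actions are
observed.

\begin{thm}\label{thm 4.2}
Suppose that $c_k(x,\cdot)$ and $p(L|x,\cdot)$ are continuous for all $k$, $x$ and Borel
$L\subset S$. Then the discounted game has a subgame-perfect equilibrium in
universally measurable behaviour strategies that depend on the sequence of states
only. For every probability measure $\gamma$ on $S$, it has a Borel profile that is a
Nash equilibrium for $\gamma$-almost every initial state.
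\end{thm}

\begin{proof}
Take $Z=S$ and $K=[-M,M]^N$ with $M>\max_k\sup|c_k|$. Put
$\kappa(\cdot|x):=\sum_{j\ge1}2^{-j}p(\cdot|x,a^j(x))$, where the $a^j$ are dense Borel
selections. Let $\Gamma(x,v)\subset K$ be the set of mixed equilibrium cost vectors of
the game
\[
a\longmapsto(1-\delta_k)c_k(x,a)+\delta_k\int_Sv_k(y)\,p(dy|x,a),\qquad k=1,\dots,N.
\]
The proof of Lemma \ref{lemm 4.1} applies to these games, with no truncation needed.
Part (a) gives $p(\cdot|x,a)\ll\kappa(\cdot|x)$ for all $a$. Part (b) gives (G1) and
(G2). Part (c) gives (G3), and a Borel choice of an equilibrium with any prescribed
cost vector in $\Gamma(x,v_\theta)$.

Apply Theorem \ref{thm 3.1}. After a state sequence $h$ ending in $x$, let the players
use the chosen equilibrium for $v_{\beta(h)}$ with cost vector $w(h)$. By
\eqref{eq 3.3}, whatever mixed action player $k$ uses at this stage,
\[
w_k(h)\le E\bigl[(1-\delta_k)c_k(x,a)+\delta_kw_k(h,x')\bigr],
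\]
where $x'$ is the next state. Equality holds if player $k$ does not deviate. Since $w$
is bounded, iteration shows that in every subgame the profile costs player $k$ exactly
$w_k(h)$, and every deviation costs at least $w_k(h)$. The Borel version follows as in
Theorem \ref{thm 4.1}(c).
\end{proof}

\section{A strictly competitive game without a Nash equilibrium}

We show that the public signal cannot be removed from Theorem \ref{thm 4.1}(a), and
that additivity of the rates cannot be removed from Corollary \ref{cor 4.1}.

\begin{thm}\label{thm 5.1}
Let $\lambda_1+\lambda_2\ne0$. There is a strictly competitive game with $T=1$, four
states, constant flow, finite action sets, no running cost and rates continuous in
time, which for one initial state has no Nash equilibrium in feedback strategies. It
satisfies Assumptions \ref{assm 3.1} and \ref{assm 4.1}.
\end{thm}

\begin{proof}
\emph{Step 1: the game.} Let $S=\{0,1,2,3\}$. Play starts at $0$, and the other states
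are absorbing. Put $g_2=-g_1=g$, where $g(0)=0$ and $g(j)=j-2$ for $j=1,2,3$. Let
\[
P_j:=\bigl(\psi_1(-g(j)),\psi_2(g(j))\bigr)\in\R^2,\qquad j=1,2,3 .
\]
The curve $y\mapsto(\psi_1(-y),\psi_2(y))$ has the strictly monotone slope
$-e^{(\lambda_1+\lambda_2)y}$. So $P_1,P_2,P_3$ are affinely independent.

We use the remaining time $s=1-t$, and primes now denote $d/ds$. Let $u^\circ$ solve
$(u^\circ)'=\sum_j(P_j-u^\circ)$, $u^\circ(0)=0$. Let $\zeta$ be a continuous, strictly
increasing function on $[0,1]$ with $\zeta'=0$ almost everywhere, $\zeta(0)=0$ and
$\zeta(1)=1/2$. Players 1 and 2 choose, respectively,
\[
a=(a_1,a_2,a_3)\in\{0,1\}\times\{-1,0,1\}\times\{-1,1\},\qquad
b=(b_1,b_2)\in\{-1,1\}^2 .
\]
For $0<\varepsilon\le1/100$ define $F=(F_1,F_2)$ by
\begin{align*}
F_1&:=b_2+\tfrac1{40}\bigl(a_2b_1-\tfrac12|a_2|-a_3(b_1+2b_2)\bigr),\\
F_2&:=a_3-\tfrac1{40}\,b_2\bigl(a_1+|a_2|-\tfrac32\bigr)+\varepsilon b_1\zeta(s).
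\end{align*}
By affine independence, the equations
\begin{equation}\label{eq 5.1}
\sum_{j=1}^3r_j=-(a_1+b_1),\qquad\sum_{j=1}^3r_j\bigl(P_j-u^\circ(s)\bigr)=-e^{-3s}F
\end{equation}
determine $r_j(s,a,b)$. These functions are continuous in $s$ and bounded uniformly in
$\varepsilon$. Fix $\varepsilon$ so small that $q_j:=1+\varepsilon r_j>0$, and let $q_j$
be the rate of a jump from $0$ to $j$. The data are bounded and the action sets are
finite, so both assumptions hold.

\emph{Step 2: necessary conditions.} Suppose there is a Nash equilibrium in feedback
strategies. Only the mixed actions used before the first jump matter, and they are
measurable functions of $s$. Let $u_k$ be the Lipschitz solution of
\[
u_k'=\min\sum_jq_j\,(P_{j,k}-u_k),\qquad u_k(0)=0,
\]
where the opponent's equilibrium action is inserted in $q_j$ and the minimum is over
the actions of player $k$. By \eqref{eq 3.2}, the cost $J_k$ of any strategy of player
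$k$ equals $u_k(1)$ plus the integral, with the positive weight $D$, of its excess over
this minimum. A measurable minimizer has no excess. Hence the equilibrium action of
each player attains the minimum almost everywhere.

Write $u=u^\circ-\varepsilon e^{-3s}d$. By \eqref{eq 5.1}, $d(0)=0$ and almost
everywhere
\[
d_k'=E\bigl[F_k+\varepsilon(a_1+b_1)d_k\bigr],
\]
where $E$ refers to the two independent mixed actions at time $s$. The action of player
$k$ \emph{maximizes} the right side. Denote means by bars, and put $m:=E|a_2|$ and
$y:=d_2+\zeta$. Since $|F_k|\le2$, Gronwall's inequality gives $|d_k|\le3$. Therefore
\begin{equation}\label{eq 5.2}
|d_1'-\bar b_2|\le\tfrac15,\qquad|d_2'-\bar a_3|\le\tfrac15 .
\end{equation}
Each player's objective is a sum of terms involving at most one of his or her own
coordinates. Maximizing them separately gives, almost everywhere,
\begin{equation}\label{eq 5.3}
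\begin{gathered}
2\bar a_1-1=\sgn d_1,\qquad 2m-1=\sgn\bigl(|\bar b_1|-\tfrac12\bigr),\qquad
\bar a_3=-\sgn(\bar b_1+2\bar b_2),\\
\bar b_1=\sgn y,\qquad\bar b_2=-\sgn\bigl(\bar a_1+m-\tfrac32\bigr).
\end{gathered}
\end{equation}
Each of these equations is asserted only where the argument of $\sgn$ is nonzero.
Finally, $y'=0$ almost everywhere on $\{y=0\}$ and $\zeta'=0$ almost everywhere, so
\begin{equation}\label{eq 5.4}
d_2'=0\quad\text{almost everywhere on }\{y=0\}.
\end{equation}
All statements below about derivatives and actions hold almost everywhere.

\emph{Step 3: $d_1$ vanishes identically.} On $\{d_1<0\}$ we have $\bar a_1=0$, hence
$\bar b_2=1$ and $d_1'>0$. Since $d_1(0)=0$, it follows that $d_1\ge0$.

On $\{d_1>0,\ y\ne0\}$, \eqref{eq 5.3} gives in turn $\bar a_1=1$, $|\bar b_1|=1$, $m=1$,
$\bar b_2=-1$ and $\bar a_3=1$. So $d_1'<0<d_2'$ there. Together with \eqref{eq 5.4},
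this shows that $d_2$ is nondecreasing on each component of $\{d_1>0\}$. On such a
component $y$ is then strictly increasing, so it has at most one zero, and $d_1'<0$
almost everywhere. This is impossible, because $d_1$ vanishes at the left endpoint of
the component. Hence $d_1\equiv0$.

\emph{Step 4: the contradiction.} Now \eqref{eq 5.2} gives $|\bar b_2|\le1/5$. By
\eqref{eq 5.3} this forces $\bar a_1+m=3/2$. So $m\ge1/2$, and therefore
$|\bar b_1|\ge1/2$. Since $|2\bar b_2|<1/2$, we get $\bar a_3=-\sgn\bar b_1$, and
$|d_2'|\ge4/5$. By \eqref{eq 5.4}, $y\ne0$ almost everywhere. Hence $\bar b_1=\sgn y$ and
\[
(\sgn y)\,d_2'\le-\tfrac45 .
\]
On a component of $\{y<0\}$ the function $y$ would increase from the value $0$, which
is absurd. So $y\ge0$ everywhere and $y>0$ almost everywhere. But then $d_2'\le-4/5$,
and $y(1)\le-\frac45+\frac12<0$. This contradiction completes the proof.
\end{proof}

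\begin{thebibliography}{99}

\bibitem{APS} D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted
repeated games with imperfect monitoring, Econometrica 58 (1990), 1041--1063.

\bibitem{BS} D. P. Bertsekas, S. E. Shreve, Stochastic Optimal Control: The Discrete
Time Case, Academic Press, New York, 1978.

\bibitem{B} N. Bourbaki, General Topology, Chapters 1--4, Springer, Berlin, 1989.

\bibitem{D} M. H. A. Davis, Markov Models and Optimization, Chapman and Hall, London,
1993.

\bibitem{De} K. Deimling, Multivalued Differential Equations, de Gruyter, Berlin, 1992.

\bibitem{GKP} M. K. Ghosh, K. S. Kumar, C. Pal, Nonzero-sum risk sensitive stochastic
games for continuous time Markov chains, arXiv:1603.02454.

\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point
theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952),
170--174.

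\bibitem{G} S. Golui, Zero-sum games for piecewise deterministic Markov decision
processes with risk-sensitive finite-horizon cost criterion, arXiv:2405.08012.

\bibitem{GZ} X. Guo, Y. Zhang, Zero-sum continuous-time Markov pure jump game over a
fixed duration, arXiv:1611.03913.

\bibitem{HRR} C. Harris, P. Reny, A. Robson, The existence of subgame-perfect
equilibrium in continuous games with almost perfect information: a case for public
randomization, Econometrica 63 (1995), 507--544.

\bibitem{HPRV} C. J. Himmelberg, T. Parthasarathy, T. E. S. Raghavan, F. S. Van Vleck,
Existence of $p$-equilibrium and optimal stationary strategies in stochastic games,
Proc. Amer. Math. Soc. 60 (1976), 245--251.

\bibitem{KS} Yu. Kabanov, C. Stricker, A teachers' note on no-arbitrage criteria, in:
S\'eminaire de Probabilit\'es XXXV, Lecture Notes in Math. 1755, Springer, 2001,
149--152.

\bibitem{K} A. S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

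\bibitem{L13} Y. Levy, Continuous-time stochastic games of fixed duration, Dyn. Games
Appl. 3 (2013), 279--312.

\bibitem{L21} Y. J. Levy, An update on continuous-time stochastic games of fixed
duration, Dyn. Games Appl. 11 (2021), 418--432.

\bibitem{LM} Y. J. Levy, A. McLennan, Corrigendum to ``Discounted stochastic games with
no stationary Nash equilibrium: two examples'', Econometrica 83 (2015), 1237--1252.

\bibitem{MS} A. Maitra, W. Sudderth, Subgame-perfect equilibria for stochastic games,
Math. Oper. Res. 32 (2007), 711--722.

\bibitem{MP} J.-F. Mertens, T. Parthasarathy, Equilibria for discounted stochastic
games, in: A. Neyman, S. Sorin (eds.), Stochastic Games and Applications, Kluwer,
Dordrecht, 2003, 131--172.

\bibitem{MV} H. Moulin, J.-P. Vial, Strategically zero-sum games: the class of games
whose completely mixed equilibria cannot be improved upon, Internat. J. Game Theory 7
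(1978), 201--221.

\bibitem{N} A. S. Nowak, Notes on risk-sensitive Nash equilibria, in: Advances in
Dynamic Games, Birkh\"auser, Boston, 2005, 95--109.

\bibitem{So} E. Solan, Discounted stochastic games, Math. Oper. Res. 23 (1998),
1010--1021.

\bibitem{W} Q. Wei, Nonzero-sum risk-sensitive finite-horizon continuous-time stochastic
games, Statist. Probab. Lett. 147 (2019), 96--104.

\bibitem{ZGX} J. Zhang, X. Guo, L. Xia, Zero-sum risk-sensitive continuous-time
stochastic games with unbounded payoff and transition rates and Borel spaces,
arXiv:2103.04057.

\end{thebibliography}

\end{document}
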